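# Binary Signaling under Subjective Priors and Costs with Feedback: A 2/π Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a transmitter and a receiver share their priors and costs, feedback does not help them to send one bit over a Gaussian channel under peak energy constraints. We ask what noiseless feedback is worth when they disagree, in the Stackelberg signaling game of Sarıtaş, Gezici and Yüksel. The total energy is fixed, the number of channel uses is unrestricted, and the receiver's likelihood ratio threshold is finite and positive. For deterministic signals we solve the game in closed form. The transmitter holds back an explicit reserve of energy and spends it only until the receiver leans his way. In the limit, the receiver does exactly as well as if the reserve had been discarded. We then let the disagreement tend to zero, with the energies and the receiver fixed, and consider the loss that the transmitter suffers because the threshold is not his own. Feedback recovers asymptotically the fraction 2/π of this loss, and private randomization of the signals cannot raise that fraction. Without feedback, the fraction is zero even with randomization.

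## I. INTRODUCTION

A sensor that reports to a decision maker need not share her model or her objective. Sarıtaş, Gezici and Yüksel [1], [2] treated the simplest such situation as a game. A transmitter commits to two signal levels, a receiver tests between them in Gaussian noise, and each player evaluates the outcome with individual priors and costs. The transmitter's only instrument in that game is the distance between the signals. When he almost agrees with the receiver, he maximizes this distance and accepts her threshold.

We let the transmitter spread the same energy over several channel uses and observe the past outputs. This is known to be useless for a team [3]. Any value it has in the game must therefore come from influence over the receiver, and our aim is to measure that influence.

### A. Preliminaries

Under hypothesis $\mathcal H_i$, $i\in\{0,1\}$, the receiver observes

$$Y_k=S_{i,k}(\omega,Y_1,\dots,Y_{k-1})+N_k,\qquad k=1,\dots,n .$$

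The $N_k$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\omega$ is a private seed of the transmitter, independent of the hypothesis and the noise. For every seed and every output sequence we require

$$\sum_{k=1}^n S_{i,k}^2\le P_i,\qquad\text{where } P_0,P_1>0 .$$

A policy is *deterministic* if it ignores $\omega$, and *without feedback* if it ignores the outputs. The game of [1], which we call the *one-shot game*, has $n=1$ and deterministic signals. Put

$$A_i\triangleq\sqrt{P_i}/\sigma,\qquad d\triangleq A_0+A_1,\qquad T\triangleq d^2 .$$

Thus $d$ is the $d_{\max}$ of [1]. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_t$ for the $\mathcal N(0,t)$ density.

Player $j\in\{t,r\}$ (transmitter or receiver) has priors $\pi_i^j$, pays $C^j_{li}$ when $\mathcal H_l$ is chosen under $\mathcal H_i$, and minimizes the resulting Bayes risk $r^j$. As in [1], let

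$$\tau\triangleq\frac{\pi_0^r(C^r_{10}-C^r_{00})}{\pi_1^r(C^r_{01}-C^r_{11})},\qquad \zeta\triangleq\operatorname{sgn}(C^r_{01}-C^r_{11}),$$

$$k_0\triangleq\pi_0^t\zeta(C^t_{10}-C^t_{00})\tau^{-1/2},\qquad k_1\triangleq\pi_1^t\zeta(C^t_{01}-C^t_{11})\tau^{1/2}.$$

We assume $0<\tau<\infty$ throughout, since otherwise the receiver has no use for her observations. Exchanging the labels 0 and 1 inverts $\tau$ and exchanges $k_0$ with $k_1$. We may therefore assume $k_1\ge k_0$, and we set

$$\kappa\triangleq k_1-k_0\ge0,\qquad K\triangleq k_0+k_1,\qquad x_0\triangleq-\ln\tau .$$

The transmitter announces his policy, including the law of $\omega$, and is committed to it. Let $\mathsf P_i$ be the law of the outputs under $\mathcal H_i$, with density $p_i$. The receiver responds optimally and breaks ties in his favor. She then takes one decision ($\mathcal H_1$ if $\zeta=1$, and $\mathcal H_0$ if $\zeta=-1$) on

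$$\Gamma\triangleq\{p_1\ge\tau p_0\}$$

and the other decision elsewhere. The transmitter's risk is a constant minus the *payoff*

$$J\triangleq k_1\tau^{-1/2}\,\mathsf P_1(\Gamma)-k_0\tau^{1/2}\,\mathsf P_0(\Gamma).\tag{1}$$

The receiver's risk has the same form, with $k_0$ and $k_1$ both replaced by one number $k^r>0$. Hence $\kappa$ measures the disagreement about the threshold. The *Stackelberg value* of a class of policies is the supremum of $J$ over that class and over all $n$.

### B. Related Literature

The equilibria of the one-shot game were classified in [1]. The journal version [2] supplies the proofs and treats vector signals and an average power constraint. Neither considers feedback. The result for teams is due to Shepp, Wolf, Wyner and Ziv [3].

The Stackelberg game is a problem of Bayesian persuasion [4] with heterogeneous priors [5]. Persuasion through noisy channels is studied in [6], [7], and the benefit of randomization for finite sources in [8]. Closest to our Section III are models in which a sender controls a public experiment: Brocas and Carrillo [9] in discrete time, Henry and Ottaviani [10] with a running cost, and Escudé and Sinander [11] with discounted flow payoffs. Stopping at the receiver's point of indifference is a familiar feature of these models. Here the energy constraint imposes a hard horizon, and we solve the resulting nonstationary problem explicitly.

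In [9]–[11] the sender has no private information. Our transmitter knows the hypothesis, and once he randomizes, the receiver does not even know how much energy he has left. The reduction to bounded stopping times then fails, and Section IV needs a different argument. It follows the process $\Phi^{-1}$ of the conditional probability of $\Gamma$. This device comes from stochastic proofs of Gaussian isoperimetry and its stability, notably those of Barthe and Maurey [12] and Eldan [13]. Verification through local time is standard in optimal stopping [14]. We use the basic theorems of stochastic calculus as in [15].

### C. Two Motivating Setups

Both setups are taken from [1].

*1) Subjective priors.* The costs are common and the priors are positive but different. Then $k_0,k_1>0$, and $k_1/k_0$ is the ratio of the two players' prior odds on $\mathcal H_1$.

*2) Biased transmitter cost.* The priors are common and the receiver minimizes her error probability. The transmitter wants a correct decision with probability $\alpha$ and a wrong one otherwise. Then $k_0=k_1=\sqrt{\pi_0\pi_1}(2\alpha-1)$.

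### D. Contributions

1. For deterministic feedback policies and $(k_0,k_1)\ne(0,0)$, we find the Stackelberg value, policies that approach it, and the receiver's limiting risk (Theorem 3.1).
2. For $k_0,k_1>0$ and $k_1/k_0\to1$, with the channel, energies and receiver fixed, we show that feedback recovers the fraction $2/\pi$ of the transmitter's loss from disagreement (Theorem 4.1). The converse covers every randomized feedback policy, uniformly in $n$.
3. In the same limit, randomized policies without feedback recover a vanishing fraction.

Section II treats the team setup, Section III the deterministic game, and Section IV the neighborhood of the team setup. Section V lists what remains open.

## II. TEAM SETUP ANALYSIS

Let $\mathbb W$ be the law of the outputs when nothing is sent. The following is the result of [3], in the form that we need.

**Theorem 2.1.** For every policy and every set $\Gamma$ of output sequences, with $y_0\triangleq\Phi^{-1}(\mathbb W(\Gamma))$,

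$$\Delta_1\triangleq\Phi(y_0+A_1)-\mathsf P_1(\Gamma)\ge0,\qquad \Delta_0\triangleq\mathsf P_0(\Gamma)-\Phi(y_0-A_0)\ge0 .$$

The one-shot signals $-\sqrt{P_0},\sqrt{P_1}$ with a threshold test give equality in both bounds. Thus a team gains nothing from feedback or randomization. We give a proof that also yields a formula for the deficits $\Delta_i$.

Regard $Y_k/\sigma$ as the increment over $(k-1,k]$ of a process $V$ that is a standard Brownian motion under $\mathbb W$, with filtration $(\mathcal F_t)$. For a fixed hypothesis and seed, the policy is an adapted drift $u_t=S_{i,k}/\sigma$ on $(k-1,k]$. The corresponding law $\mathsf P^u$ has density process

$$Z_t=\exp\Big(\int_0^tu\,dV-\frac12\int_0^tu^2ds\Big).$$

Each moment of $Z_t$ is bounded in terms of $A_i$ alone.

Suppose $0<\mathbb W(\Gamma)<1$ and put $y_t\triangleq\Phi^{-1}(\mathbb W(\Gamma\mid\mathcal F_t))$. This process explodes by time $n$, to $+\infty$ on $\Gamma$ and to $-\infty$ off $\Gamma$. Until then, martingale representation and Itô's formula give an adapted $w$ with

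$$dy=w\,dV+\tfrac12yw^2dt .$$

If $\int_0^nu^2dt<A^2$ on every path, define

$$a_t\triangleq\Big(A^2-\int_0^tu^2ds\Big)^{1/2},\qquad \delta_t\triangleq u_t-a_tw_t,\qquad D_t\triangleq\int_0^t\frac{\delta^2}{2a}\,ds .$$

**Lemma 2.1.** Let $\rho$ be a stopping time up to which $y$ is bounded. Then $\Phi(y_\rho+a_\rho)\ge\mathsf P^u(\Gamma\mid\mathcal F_\rho)$, and

$$\Phi(y_0+A)-\mathsf P^u(\Gamma)=\mathbb E_{\mathbb W}\int_0^\rho Z\,\varphi(y+a)\,dD+\mathbb E_{\mathbb W}\Big[Z_\rho\big(\Phi(y_\rho+a_\rho)-\mathsf P^u(\Gamma\mid\mathcal F_\rho)\big)\Big].\tag{2}$$

*Proof.* Under $\mathsf P^u$, the drift of $\Phi(y+a)$ is

$$\varphi(y+a)\Big(wu+\frac{yw^2}2-\frac{u^2}{2a}-\frac{(y+a)w^2}2\Big)=-\varphi(y+a)\frac{\delta^2}{2a}.$$

So $\Phi(y+a)$ is a bounded supermartingale, and it tends to $\mathbf 1_\Gamma$ at the explosion time. Localization and optional stopping give both claims. ∎

*Proof of Theorem 2.1.* The cases $\mathbb W(\Gamma)\in\{0,1\}$ are trivial. Otherwise, apply the lemma under $\mathcal H_1$, let $A\downarrow A_1$, and average over $\omega$. Under $\mathcal H_0$, do the same with $\Gamma^c$, which replaces $(y,w)$ by $(-y,-w)$. ∎

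## III. STACKELBERG GAME ANALYSIS

In this section the policies are deterministic. Define

$$G(x)\triangleq\mathbf 1_{\{x\ge0\}}\big(\kappa\cosh\tfrac x2+K\sinh\tfrac x2\big),\qquad \Pi(x,s)\triangleq e^{-s/8}(\varphi_s*G)(x),$$

with $\Pi(x,0)=G(x)$. By (7) below, $\Pi(x_0,s)$ is the one-shot payoff at normalized signal distance $\sqrt s$. Let

$$\psi(s)\triangleq\operatorname{erf}\big(\sqrt{s/8}\big)+\sqrt{\frac8{\pi s}}\,e^{-s/8}.$$

Differentiation shows that $\psi$ decreases strictly from $\infty$ to $1$. We define the *reserve* $s^*$ by Table I and put $t_0\triangleq(T-s^*)^+$.

*TABLE I: The reserve, for $(k_0,k_1)\neq(0,0)$.*

| Parameters | Reserve $s^*$ |
|---|---|
| $k_1=k_0>0$ | $0$ |
| $k_1>k_0>0$ | the root of $\psi(s)=K/\kappa$ |
| $k_0\le0$ | $\infty$ |

**Theorem 3.1.** Let $(k_0,k_1)\ne(0,0)$.

(i) The Stackelberg value of deterministic feedback policies is

$$J^*=\Pi(x_0,T)+\frac14\int_0^Te^{-t/8}\varphi_t(x_0)\big(\kappa\psi(T-t)-K\big)^+dt .\tag{3}$$

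(ii) The following policies approach $J^*$ as $n\to\infty$. Send $S_{1,k}=\sqrt{P_1}\,d_k/d$ and $S_{0,k}=-\sqrt{P_0}\,d_k/d$, with $d_1^2=t_0$. For $k\ge2$, take $d_k^2=(T-t_0)/(n-1)$ if the current likelihood ratio is below $\tau$, and $d_k=0$ otherwise.

(iii) Along every sequence of deterministic policies with $J\to J^*$, the receiver's risk converges to her one-shot risk at distance $\sqrt{t_0}$.

**Remark 3.1.** The number $t_0$ is a continuous function of $(k_0,k_1)\neq(0,0)$. By (iii), the receiver's limiting risk is therefore continuous in the transmitter's priors and costs on this set. In the one-shot game, the equilibrium distance can jump from $d$ to $0$ [1], and her risk jumps with it. Feedback removes this discontinuity.

We first solve a stopping problem. Put $j(s)\triangleq(\kappa\psi(s)-K)/4$. For $t\in(0,T)$, the number $j(T-t)$ is negative if $t<t_0$ and positive if $t>t_0$.

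**Lemma 3.1.** Let $X$ be a Brownian motion from $x_0$ in any filtration, with local time $\Lambda$ at zero. Every stopping time $\theta\le T$ satisfies

$$J^*-\mathbb E\big[e^{-\theta/8}G(X_\theta)\big]\ \ge\ \mathbb E\int_{\theta\wedge t_0}^{\theta\vee t_0}e^{-t/8}|j(T-t)|\,d\Lambda_t .\tag{4}$$

Both sides vanish for $\theta^*\triangleq T\wedge\inf\{t\ge t_0:X_t\ge0\}$.

*Proof.* For $x\ge0$ let $U(x,s)=G(x)$. For $x<0$ let $U(x,s)=\kappa\,\mathbb E[e^{-H/8};H\le s]$, where $H$ is the passage time from $x$ to $0$. Then $U\ge G$, with equality if $x\ge0$ or $s=0$. We claim that

$$U(x,s)-\Pi(x,s)=\int_0^se^{-t/8}\varphi_t(x)\,j(s-t)\,dt .\tag{5}$$

Take Laplace transforms in $s$ at $q>0$, and put $\mu=\sqrt{2q+1/4}$. The transform of $e^{-s/8}\varphi_s(x)$ is $e^{-\mu|x|}/\mu$, and that of $\psi$ is $2\mu/q$. The transform $\hat U$ equals $G(x)/q$ for $x\ge0$ and $\kappa e^{\mu x}/q$ for $x<0$.

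Both $\hat U$ and $\hat\Pi$ are continuous, are $O(e^{|x|/2})$, and solve $\mu^2f-f''=2G$ away from zero. The derivative of $\hat\Pi$ is continuous, while that of $\hat U$ jumps by $(K/2-\kappa\mu)/q$ at zero. Hence

$$\hat U-\hat\Pi=\frac{e^{-\mu|x|}}\mu\cdot\frac{2\kappa\mu-K}{4q}.$$

This is the transform of the right side of (5). Both sides of (5) are continuous in $s>0$, so the claim follows.

For a Brownian motion from $x$, expected local time at zero accrues at rate $\varphi_t(x)$. The strong Markov property and (5) therefore give

$$\mathbb E\big[e^{-\theta/8}U(X_\theta,T-\theta)\big]=\Pi(x_0,T)+\mathbb E\int_\theta^Te^{-t/8}j(T-t)\,d\Lambda_t .\tag{6}$$

For $\theta\equiv t_0$ the right side is $J^*$. Subtracting, and using $U\ge G$ and the signs of $j$, gives (4). At $\theta^*$ we have $U=G$, and no local time accrues on $[t_0,\theta^*]$. ∎

*Proof of Theorem 3.1.* For a deterministic policy let $\theta=\sum_k(S_{1,k}-S_{0,k})^2/\sigma^2$. The triangle inequality gives $\theta\le T$. Completing squares gives $\sqrt{p_0p_1}=e^{-\theta/8}\bar p$, where $\bar p$ is the output density when the midpoints $(S_{0,k}+S_{1,k})/2$ are sent.

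Under $\bar p$, the variable $\ln(p_1/\tau p_0)$ is the terminal value of a continuous martingale that starts from $x_0$ and has quadratic variation $\theta$. By the Dambis–Dubins–Schwarz theorem it equals $X_\theta$, with $X$ and $\theta$ as in Lemma 3.1. Thus (1) becomes

$$J=\int\sqrt{p_0p_1}\;G\Big(\ln\frac{p_1}{\tau p_0}\Big)=\mathbb E\big[e^{-\theta/8}G(X_\theta)\big],\tag{7}$$

and $J\le J^*$.

The policies in (ii) meet the energy constraints. They correspond to the first time $\theta_n$ in a uniform grid on $[t_0,T]$ at which $X\ge0$, with $\theta_n=T$ if there is none. A Brownian motion takes positive values immediately after reaching zero, and $G$ is right-continuous. So $\theta_n\to\theta^*$ and $G(X_{\theta_n})\to G(X_{\theta^*})$ almost surely. Dominated convergence proves (i) and (ii).

For (iii), apply (6) and (7) with the receiver's coefficients, for which $U=G$ and $j\equiv-k^r/2$. Her payoff differs from her payoff at $\theta\equiv t_0$ by at most $\frac{k^r}2\mathbb E|\Lambda_\theta-\Lambda_{t_0}|$. For every $\eta>0$, the transmitter's $|j(T-t)|$ is bounded away from zero on $|t-t_0|\ge\eta$. So (4) gives a constant $c_\eta$ with

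$$\mathbb E|\Lambda_\theta-\Lambda_{t_0}|\le c_\eta(J^*-J)+\int_{t>0,\ |t-t_0|<\eta}\varphi_t(x_0)\,dt .$$

Let $J\to J^*$ and then $\eta\to0$. ∎

**Remark 3.2.** Suppose $\kappa>0$ and the one-shot equilibrium has distance $d^*>0$. Then two channel uses and one bit of feedback already give a strict gain. Indeed, $\Pi(0,s)\to\kappa/2<G(0)$ as $s\downarrow0$, so for small $s$ we have $G>\Pi(\cdot,s)$ on some interval $[0,c)$. The transmitter spends $(d^*)^2-s$ first, and withholds the rest exactly when $X$ falls in that interval.

### A. Motivating Examples

*1) Subjective priors.* If the players' prior odds differ by a factor $R>1$, the reserve solves $\psi(s^*)=(R+1)/(R-1)$. It depends on neither the costs nor the energies. For $R=2$ it is about $0.30$.

*2) Biased transmitter cost.* Here $\kappa=0$. For $\alpha>1/2$ we have $t_0=T$, and for $\alpha<1/2$ formula (3) reduces by (5) to the payoff $G(x_0)$ of silence. Feedback is worthless in both cases. Its value comes from disagreement about the threshold, which is absent here.

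## IV. ANALYSIS AROUND THE TEAM SETUP

We now admit randomized policies. Let $k_1>k_0>0$, and let $J_1$ be the value of the one-shot game. Let $J_{\rm id}$ be the transmitter's best payoff if he could also choose the decision rule. By Theorem 2.1, it is the same with or without feedback and randomization:

$$J_{\rm id}=\max_yh(y),\qquad h(y)\triangleq k_1\tau^{-1/2}\Phi(y+A_1)-k_0\tau^{1/2}\Phi(y-A_0).$$

The difference $J_{\rm id}-J_1$ is the excess Bayes risk that the disagreement causes him. Put $\gamma\triangleq e^{-d^2/8}\varphi(\ln\tau/d)$.

**Theorem 4.1.** Fix $\sigma$, $P_0$, $P_1$ and the receiver's priors and costs. Let the transmitter's priors and costs vary so that $k_1>k_0>0$ and $k_1/k_0\to1$. Then

$$J_{\rm id}-J_1\sim\frac{\gamma\kappa^2}{dK}.$$

If $J_{\mathcal C}$ is the Stackelberg value of a class $\mathcal C$ of policies, the recovered fraction $(J_{\mathcal C}-J_1)/(J_{\rm id}-J_1)$ has the limit given in Table II.

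*TABLE II: Limit of the recovered fraction.*

| | Deterministic | Randomized |
|---|---|---|
| Without feedback | $0$ | $0$ |
| With feedback | $2/\pi$ | $2/\pi$ |

The main task is the converse for randomized feedback policies. Its idea is as follows. To enlarge $\Gamma$, the transmitter must shift the log-likelihood ratio on those output paths for which the decision stays in doubt. We show that he cannot afford to shift its mean while much energy remains. When little energy remains, likelihood ratios are nearly linear in the signals, so the seed can be averaged out and Lemma 3.1 applies.

### A. Reduction and Achievability

Scale the payoff so that $K=2$; then $\kappa\to0$. Implied constants never depend on $n$ or on the policy.

For $K>0$, the one-shot equilibrium distance is $0$ or $d$ [2, Theorem 3.1]. At $\kappa=0$ the distance $d$ is strictly better, so it remains optimal for small $\kappa$. Hence

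$$J_1=\Pi(x_0,T)=h(y^*),\qquad y^*\triangleq-\frac{\ln\tau}d-\frac{A_1-A_0}2 .$$

Write $y=y^*+\varepsilon/d$ and $g(y)=\sqrt{\varphi(y+A_1)\varphi(y-A_0)}$. Then $g(y^*)=\gamma$ and

$$\tau^{-1/2}\varphi(y+A_1)=g(y)e^{-\varepsilon/2},\qquad\tau^{1/2}\varphi(y-A_0)=g(y)e^{\varepsilon/2}.\tag{8}$$

So $h'(y)=g(y)(k_1e^{-\varepsilon/2}-k_0e^{\varepsilon/2})$. The function $h$ is therefore unimodal, and for $\varepsilon=O(\kappa)$,

$$h(y)-J_1=\frac\gamma d\Big(\kappa\varepsilon-\frac{\varepsilon^2}2\Big)+O(\kappa^3).\tag{9}$$

This gives $J_{\rm id}-J_1\sim\gamma\kappa^2/(2d)$.

Since $\psi(s)=\sqrt{8/(\pi s)}\,(1+O(s))$, the reserve satisfies $s^*\sim2\kappa^2/\pi$. Moreover,

$$\frac12\int_0^\infty\Big(\lambda\sqrt{\frac2{\pi s}}-1\Big)^+ds=\frac{\lambda^2}\pi\qquad(\lambda\ge0).\tag{10}$$

Thus (3) gives $J^*-J_1\sim\gamma\kappa^2/(\pi d)$. Deterministic feedback policies therefore recover the fraction $2/\pi$.

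For the converses, take any policy, and define $\varepsilon$ by $y_0=y^*+\varepsilon/d$, with $y_0$ as in Theorem 2.1. Put $\Delta\triangleq\tau^{-1/2}\Delta_1+\tau^{1/2}\Delta_0$. Then

$$J\le h(y_0)-(1-\kappa/2)\Delta .\tag{11}$$

Only policies with $J\ge J_1-O(\kappa^3)$ need to be considered. For these, (9), (11) and unimodality imply

$$|\varepsilon|\le3\kappa,\qquad\Delta=O(\kappa^2).\tag{12}$$

### B. A Bound for Small Energies

Let $L$ be the terminal value of a continuous martingale that starts from zero and has quadratic variation at most $a^2$. For $\lambda\ge0$ and real $x$,

$$\mathbb E\big[(\lambda+x+L)\mathbf 1_{\{x+L\ge0\}}\big]\le(\lambda+x)\Phi\big(\tfrac xa\big)+a\varphi\big(\tfrac xa\big)+\frac12\int_0^{a^2}\varphi_{a^2-s}(x)\Big(\lambda\sqrt{\frac2{\pi s}}-1\Big)^+ds .\tag{13}$$

To see this, apply Lemma 3.1 to the time change of $\eta(x+L)$, with $(\kappa,K,x_0,T)$ replaced by $(\eta\lambda,2,\eta x,\eta^2a^2)$. Divide by $\eta$ and let $\eta\downarrow0$, using dominated convergence.

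**Lemma 4.1.** Fix $M>0$. Suppose that $|y|\le M$, $|m|\le M\kappa$ and $\kappa^{0.95}\le a\le\kappa^{0.85}$. Let $L$ be as above, and let $\Gamma$ be an event of probability $\Phi(y)$. Suppose that

$$ay-m+L\ge-\mathcal E\quad\text{on }\Gamma,$$

where $\mathcal E\ge0$ and $\mathbb E\mathcal E\le\kappa^{1.5}$. Then, uniformly as $\kappa\to0$,

$$a\varphi(y)-\mathbb E[L\mathbf 1_\Gamma]\ge\frac{\varphi(y)}a\Big[\Big(\frac\pi4-\frac12\Big)(m^+)^2-o(\kappa^2)\Big].$$

*Proof.* The left side is nonnegative, by (13) with $\lambda=0$ and $x=ay$. So we may assume that $m'\triangleq m-\kappa^{1.1}$ is positive. Take $x=ay-m'$ and $\lambda=\pi m'/2$.

By Markov's inequality, $\Gamma\cap\{x+L<0\}$ has probability at most $\kappa^{0.4}$. Therefore $\mathbb E[(\lambda+x+L)\mathbf 1_\Gamma]$ exceeds the left side of (13) by at most $\lambda\kappa^{0.4}=o(\kappa^2/a)$. By (10), the last term of (13) is $(1+o(1))\varphi(y)\lambda^2/(\pi a)$. Rearranging,

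$$a\varphi(y)-\mathbb E[L\mathbf 1_\Gamma]\ge\int_{x/a}^y(\lambda+x-at)\varphi(t)\,dt-\frac{\varphi(y)}a\cdot\frac{\lambda^2}\pi-o\Big(\frac{\kappa^2}a\Big).$$

The integral equals $\frac{\varphi(y)}a\big(\lambda m'-m'^2/2+o(\kappa^2)\big)$. Substituting $\lambda=\pi m'/2$ completes the proof. ∎

### C. The Converse with Feedback

We show that every randomized feedback policy satisfying (12) obeys

$$\Delta\ge\frac\gamma d\Big(\frac\pi4-\frac12\Big)(\varepsilon^+)^2-o(\kappa^2).\tag{14}$$

Together with (9) and (11), this gives the required bound

$$J-J_1\le\frac\gamma d\Big(\kappa\varepsilon^+-\frac\pi4(\varepsilon^+)^2\Big)+o(\kappa^2)\le\frac{\gamma\kappa^2}{\pi d}+o(\kappa^2).\tag{15}$$

Increasing $A_0$ and $A_1$ by $\kappa^3$ changes $J_1$ by $O(\kappa^3)$. We may thus assume that the energy constraints are strict, and use Lemma 2.1 with $A=A_i$. Expectations and probabilities below include the seed. The symbol $\langle\cdot\rangle$ denotes the average over the seed alone, with the output path fixed.

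**Step 1: Paths on which the decision stays in doubt.** Put

$$v_t\triangleq\exp\Big(-\frac12\int_0^tw^2ds\Big),\qquad \bar v\triangleq\kappa^{0.9},\qquad\ell\triangleq\ln(1/\kappa).$$

Let $t_1$ be the first time at which $v_t=\bar v$ or $|y_t|=\ell$. It does not depend on the seed, and $\int_0^{t_1}w^2dt\le2\ell$. Define a probability measure on $\mathcal F_{t_1}$ by the density process

$$\frac{d\mathbb Q}{d\mathbb W}\Big|_{\mathcal F_t}=\frac{\varphi(y_t)}{v_t\,\varphi(y_0)},\qquad t\le t_1.\tag{16}$$

This process is bounded, and it is the stochastic exponential of $-\int yw\,dV$. Hence $\beta=V+\int yw\,dt$ is a $\mathbb Q$-Brownian motion up to $t_1$, and

$$dy=w\,d\beta-\tfrac12yw^2dt,\qquad d(y/v)=(w/v)\,d\beta .$$

The first equation gives $\mathbb E_{\mathbb Q}y_{t_1}^2\le y_0^2+2\ell$, so $\mathbb Q(|y_{t_1}|=\ell)\to0$. Since $\int_0^tw^2v^{-2}ds=v_t^{-2}-1$, the second gives $\mathbb E_{\mathbb Q}[y_{t_1}^2;v_{t_1}=\bar v]\le1+o(1)$. For fixed $M$, the event $\mathcal A\triangleq\{v_{t_1}=\bar v,\ |y_{t_1}|\le M\}$ therefore satisfies

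$$\mathbb Q(\mathcal A^c)\le M^{-2}+o(1).\tag{17}$$

**Step 2: Before time $t_1$.** We work under $\mathcal H_1$, with $A=A_1$. The same estimates hold under $\mathcal H_0$ with $(-y,-w)$ in place of $(y,w)$, since this leaves $v$, $t_1$, $\mathbb Q$ and $\beta$ unchanged. Define

$$\chi_t\triangleq\int_0^tu\,dV-y_ta_t+y_0A,\qquad C_t\triangleq\int_0^tv\,dD,\qquad b_t\triangleq a_t/v_t .$$

Direct computation gives

$$\frac{Z_t\,\varphi(y_t+a_t)}{\varphi(y_0+A)}=e^{\chi_t}\frac{\varphi(y_t)}{\varphi(y_0)},\qquad d\chi=\delta\,d\beta+y\,dD,\qquad db=-\frac{\delta w\,dt+dD}v .\tag{18}$$

Let $\rho\triangleq t_1\wedge\inf\{t:|\chi_t|=1\}$ and $C\triangleq C_\rho$. By (2), (16) and (18),

$$\Delta_1\ge\varphi(y_0+A)\,\mathbb E_{\mathbb Q}\int_0^\rho e^\chi\,dC_t .$$

With (12), this shows that

$$\mathbb E_{\mathbb Q}C=O(\kappa^2).\tag{19}$$

We next derive pathwise bounds. By (18), $d\sqrt b\le|\delta w|\,dt/(2\sqrt{av})$. The Cauchy–Schwarz inequality gives $\sqrt{b_t}\le\sqrt A+\sqrt{C_t/2}/v_t$. Also $\delta^2dt=2b\,dC_t$. Hence

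$$b_t\le2A+C_t/v_t^2,\qquad\int_0^t\delta^2ds\le2\big(2A+C_t/v_t^2\big)C_t .\tag{20}$$

Applying the same inequality to $db$ itself, we obtain

$$|b_t-A|\le\frac1{v_t}\Big(\int_0^t\delta^2ds\Big)^{1/2}+\frac{C_t}{v_t^2}=O\Big(\frac{\sqrt{C_t}}{v_t}+\frac{C_t}{v_t^2}\Big).\tag{21}$$

Split the interval $[0,\rho]$ at $\rho'\triangleq\rho\wedge\inf\{t:C_t=v_t^2\}$. Up to $\rho'$, (20) shows that $b=O(1)$, and

$$\int_0^{\rho'}\delta^2dt=O(C),\qquad D_{\rho'}\le C_{\rho'}/v_{\rho'}\le\min\{\sqrt C,\ C/\bar v\}.$$

On the event $\{\rho'<\rho\}$ we have $C\ge\bar v^2$, so this event has $\mathbb Q$-probability $O(\kappa^{0.2})$. On it, $a_{\rho'}=O(v_{\rho'})=O(\sqrt C)$. Now $a$ is nonincreasing, $\delta^2\le2u^2+2a^2w^2$, and $dD\le-2\,da+aw^2dt$. Therefore

$$\int_{\rho'}^\rho\delta^2dt=O(\ell C),\qquad D_\rho-D_{\rho'}=O(\ell\sqrt C).$$

Whether or not $\rho'<\rho$, we have

$$a_\rho^2=O(v_\rho^2+C).\tag{22}$$

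Write $\chi_\rho=\chi'+\chi''$ with $\chi'=\int_0^{\rho'}\delta\,d\beta$. The bounds above, together with $|y|\le\ell$ and (19), give

$$\mathbb E_{\mathbb Q}\chi'=0,\qquad\mathbb E_{\mathbb Q}\chi'^2=O(\kappa^2),\qquad\mathbb E_{\mathbb Q}\chi_\rho^2=O(\ell^4\kappa^2),\qquad\mathbb E_{\mathbb Q}|\chi''|=O(\ell^2\kappa^{1.1}).\tag{23}$$

In the last estimate, the drift before $\rho'$ contributes at most $\ell\,\mathbb E_{\mathbb Q}C/\bar v$. The increment after $\rho'$ has second moment $O(\ell^4\kappa^2)$ and vanishes outside $\{\rho'<\rho\}$, so Cauchy–Schwarz applies to it. None of these constants depends on $M$.

**Step 3: The state at time $t_1$.** From here on, implied constants may depend on $M$. Write $y=y_{t_1}$. Under $\mathcal H_i$, let $a_i$ be the value of $a$ at $t_1$, and let $\chi_i$ be the value of $\chi$ at $\rho$. Let $I_i$ be the indicator that $|\chi|<1$ throughout $[0,t_1]$. By (23), $\mathbb Q(I_i=0)=O(\ell^4\kappa^2)$. Normalize the two density processes by

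$$z_1\triangleq\frac{Z_{1,t_1}\,\varphi(y_0)}{\varphi(y_0+A_1)},\qquad z_0\triangleq\frac{Z_{0,t_1}\,\varphi(y_0)}{\varphi(y_0-A_0)} .$$

When the corresponding $I_i$ equals 1, (18) gives

$$z_1=e^{\chi_1+ya_1+a_1^2/2},\qquad z_0=e^{\chi_0-ya_0+a_0^2/2}.\tag{24}$$

On $\mathcal A$, the density $d\mathbb W/d\mathbb Q$ lies between two constant multiples of $\bar v$. The tenth moment of $z_i$ under $\mathbb W$ is bounded, so Hölder's inequality gives

$$\mathbb E_{\mathbb Q}[z_i(1-I_i);\mathcal A]=O\big(\bar v^{-1}(\bar v\,\ell^4\kappa^2)^{0.9}\big)=O(\kappa^{1.7}).$$

Define three $\mathcal F_{t_1}$-measurable variables:

$$\bar a\triangleq\langle a_1I_1+a_0I_0\rangle,\qquad m\triangleq\varepsilon-\langle\chi_1-\chi_0\rangle,$$

$$\mathcal R\triangleq\kappa^2+\sum_{i=0,1}\big\langle(1+z_i)(1-I_i)+(\chi_i^2+a_i^2)I_i\big\rangle .$$

By (19), (21), (22) and (23),

$$\mathbb E_{\mathbb Q}[\mathcal R;\mathcal A]=O(\kappa^{1.7}),\qquad\mathbb E_{\mathbb Q}\big[|\bar a/\bar v-d|;\mathcal A\big]=O(\kappa^{0.1}).$$

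Moreover, (12) and (23) give $\mathbb E_{\mathbb Q}|m|\le c\kappa$. Here and in Step 5, $c$ denotes a constant independent of $M$. Set

$$\mathcal A'\triangleq\mathcal A\cap\big\{\mathcal R\le\kappa^{1.6},\ |\bar a/\bar v-d|\le\kappa^{0.05},\ |m|\le M\kappa\big\}.$$

By (17) and Markov's inequality,

$$\mathbb Q(\mathcal A'^c)\le M^{-2}+c/M+o(1).\tag{25}$$

**Step 4: After time $t_1$.** Condition on $\mathcal F_{t_1}$ under $\mathbb W$, at a history in $\mathcal A'$, and write $\mathbb E'$ for the conditional expectation. The conditional probability of $\Gamma$ is $\Phi(y)$. For each seed, put

$$L_i\triangleq\int_{t_1}^nu_i\,dV,\qquad\tilde Z_i\triangleq Z_{i,n}/Z_{i,t_1}.$$

The quadratic variation of $L_i$ is at most $a_i^2$. By Itô's isometry and Doob's inequality, $\tilde Z_i=1+L_i+O(a_i^2)$ in conditional mean square norm. By Minkowski's inequality,

$$L\triangleq\langle L_1I_1-L_0I_0\rangle$$

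is the terminal value of a continuous martingale with quadratic variation at most $\bar a^2$.

We now use the optimality of the receiver's rule. By (8), her condition $p_1\ge\tau p_0$ reads

$$e^{-\varepsilon}\langle z_1\tilde Z_1\rangle-\langle z_0\tilde Z_0\rangle\ge0 .$$

Expand (24) and $\tilde Z_i$ to first order for the seeds with $I_i=1$. The other seeds contribute $O(\mathcal R)$ in conditional mean. It follows that

$$\bar ay-m+L\ge-\mathcal E\quad\text{on }\Gamma,$$

for some $\mathcal E\ge0$ with $\mathbb E'\mathcal E=O(\mathcal R)=O(\kappa^{1.6})$. Lemma 4.1 therefore applies with $a=\bar a$.

For each seed, the conditional deficits in the last term of (2), at time $t_1$, are

$$\Phi(y+a_1)-\mathbb E'[\tilde Z_1\mathbf 1_\Gamma]=a_1\varphi(y)-\mathbb E'[L_1\mathbf 1_\Gamma]+O(a_1^2),$$

$$\Phi(-y+a_0)-\mathbb E'[\tilde Z_0\mathbf 1_{\Gamma^c}]=a_0\varphi(y)+\mathbb E'[L_0\mathbf 1_\Gamma]+O(a_0^2).$$

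They are nonnegative at every history, so we may discard the histories outside $\mathcal A'$ and the seeds with $I_i=0$. Each remaining deficit is $O(a_i)$. By (8) and (24), its weight $\tau^{\mp1/2}Z_{i,t_1}$ in $\Delta$ equals $\gamma/\varphi(y_0)+O(\kappa+|\chi_i|+a_i)$. Thus (2) gives

$$\Delta\ge\frac\gamma{\varphi(y_0)}\,\mathbb E_{\mathbb W}\Big[\bar a\varphi(y)-\mathbb E'[L\mathbf 1_\Gamma]-O(\mathcal R);\ \mathcal A'\Big].$$

On $\mathcal A'$ we have $\bar a\sim d\bar v$ and $\mathcal R=o(\kappa^2/\bar a)$. Lemma 4.1 and the change of measure (16) now yield

$$\Delta\ge\frac\gamma d\Big(\frac\pi4-\frac12\Big)\mathbb E_{\mathbb Q}\big[(m^+)^2;\mathcal A'\big]-o(\kappa^2).\tag{26}$$

**Step 5: Averaging.** By (12), (23) and the Cauchy–Schwarz inequality,

$$\mathbb E_{\mathbb Q}[m;\mathcal A']\ge\varepsilon-c\kappa\,\mathbb Q(\mathcal A'^c)^{1/2}-o(\kappa).$$

By Jensen's inequality, the expectation in (26) is at least the square of the positive part of this quantity. Use (25), let $\kappa\to0$, and then let $M\to\infty$. This proves (14).

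### D. The Converse without Feedback

Now $\mathbf Y=(Y_1,\dots,Y_n)/\sigma$ is standard normal under $\mathbb W$, and the normalized signals are vectors $u_i(\omega)$ with $|u_i|\le A_i$. We show that (12) forces $\varepsilon=o(\kappa)$. By (9) and (11), this gives $J-J_1\le o(\kappa^2)$.

Append a coordinate on which $\Gamma$ does not depend, and use it to extend $u_i$ to a vector of norm $A_i$. Let $f_1(\omega)$ be the direction of the extended $u_1$, and $f_0(\omega)$ the direction opposite to the extended $u_0$. For a unit vector $f$, the half-space $H_f=\{f\cdot\mathbf Y\ge-y_0\}$ has the same $\mathbb W$-measure as $\Gamma$.

Let $Z$ be the density belonging to the extended $u_i(\omega)$, and let $z^*$ be its value on the boundary of $H_{f_i}$. The deficit of this seed is

$$\Delta_i(\omega)=\mathbb E_{\mathbb W}\big[|Z-z^*|;\ \Gamma\triangle H_{f_i}\big].$$

Since $Z$ has a bounded lognormal density, $\mathbb W(\Gamma\triangle H_{f_i})=O(\sqrt{\Delta_i(\omega)})$. If two directions $f,f'$ make an angle $\vartheta$, the standard formula for bivariate normal probabilities gives

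$$\mathbb W(H_f\setminus H_{f'})=\frac1{2\pi}\int_0^\vartheta e^{-y_0^2/(1+\cos t)}dt ,$$

which is at least a constant times $|f-f'|$.

Compare every seed with one whose deficit is $O(\kappa^2)$. This gives a unit vector $f$ with $\langle|f_i-f|^2\rangle=O(\kappa^2)$ for both $i$. The bound holds for either sign of the appended coordinate, so that coordinate has mean square $O(\kappa^2)$. The means $\bar u_i=\langle u_i\rangle$ of the original vectors therefore satisfy

$$\langle|u_i-\bar u_i|^2\rangle=O(\kappa^2),\qquad|\bar u_i|=A_i+O(\kappa^2),\qquad|\bar u_1-\bar u_0|=d+O(\kappa^2).$$

Let $\bar p_i$ be the output densities of the deterministic policy $(\bar u_0,\bar u_1)$, and $\bar\Gamma$ its decision region. The last two estimates give $\mathbb W(\bar\Gamma)=\Phi(y^*)+O(\kappa^2)$. In the mean square norm of $\mathbb W$,

$$p_i/\bar p_i=\big\langle e^{(u_i-\bar u_i)\cdot(\mathbf Y-\bar u_i)-|u_i-\bar u_i|^2/2}\big\rangle=1+O(\kappa^2),$$

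because the linear term averages to zero. By Chebyshev's inequality, the log-likelihood ratios of the two policies differ by $O(\kappa^{4/3})$ outside a set of measure $O(\kappa^{4/3})$. Since $\ln(\bar p_1/\bar p_0)$ has a bounded Gaussian density, $\mathbb W(\Gamma\triangle\bar\Gamma)=O(\kappa^{4/3})$. Hence $\varepsilon=O(\kappa^{4/3})$.

Every class in Table II contains the one-shot policies, so the proof of Theorem 4.1 is complete. ∎

**Remark 4.1.** Suppose the transmitter's priors and costs tend to the receiver's. Then, to leading order, she loses exactly what he gains. Indeed, by (15), policies that attain the fraction $2/\pi$ have $\varepsilon\sim2\kappa/\pi$. With both payoffs scaled to $K=2$, his payoff exceeds hers by $\frac\kappa2\big(\tau^{-1/2}\mathsf P_1(\Gamma)+\tau^{1/2}\mathsf P_0(\Gamma)\big)$. Relative to the one-shot game, this term grows by $\gamma\kappa\varepsilon/d+O(\kappa^3)$, which is asymptotically twice his gain. The ratio of the two scaling factors tends to one.

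### E. Motivating Examples

*1) Subjective priors.* Let both players minimize the probability of error, and let $\pi_1^t=\pi_1^r+\eta$. Then $\kappa=|\eta|/\sqrt{\pi_0^r\pi_1^r}$ and $K\to2\sqrt{\pi_0^r\pi_1^r}$ as $\eta\to0$. With or without randomization, feedback lowers the error probability, as the transmitter computes it, by

$$(1+o(1))\,\frac{\gamma\,\eta^2}{\pi d\,(\pi_0^r\pi_1^r)^{3/2}} .$$

*2) Biased transmitter cost.* For $\alpha>1/2$ we have $k_0=k_1>0$, so $J_{\rm id}=J_1$. There is no loss to recover, and randomization does not change the conclusion of Section III.

## V. CONCLUSION

Noiseless feedback has no value to a team that sends one bit under peak energy constraints, but it gives a committed transmitter influence over a receiver whose threshold differs from his. For deterministic signals, the optimal use of this influence is described by one explicit reserve of energy. As the disagreement vanishes, feedback recovers the fraction $2/\pi$ of the transmitter's loss, whether or not he randomizes. We have not determined the value of randomized feedback policies at a fixed positive disagreement. Noisy feedback and the Nash equilibria of the feedback game also remain open.
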